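# Recognizing Redundant Edges in Directed Relational Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Parametrized Bayes nets express recursive dependencies by repeating predicates, and the repetitions create redundant edges. The main functor form of Schulte, Khosravi and Man removes duplicate edges while preserving the ground graph. Structure learning, however, is guided by the random-grounding pseudo-likelihood. We ask which edges are redundant for this score, maximized over parameters and without a complexity penalty, in nets whose nodes contain no constants or repeated variables. If all databases count, there is a complete answer: we characterize score equivalence and show that deciding it is complete for graph isomorphism. If only the databases for which the net is optimal count, redundancy is undecidable. This holds for stratified nets in main functor form with 19 fixed Boolean predicates of arity at most seven and 59 fixed edges, one of them recursive. Only the auxiliary nodes vary. No algorithm can even distinguish an edge worth a full bit on an exactly fitted database from one whose value tends to zero as the net approaches optimality. It is also undecidable whether a given stratified net in main functor form is an edge-minimal optimum for some database.

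## 1 Introduction: Recursive Dependencies and Redundant Edges

In relational data, an attribute of one individual often predicts the same attribute of another. A Parametrized Bayes net [2] records such a pattern by using a predicate twice, as in

$$Smokes(X)\rightarrow Smokes(Y)\leftarrow Friend(X,Y).$$

Once predicates are repeated, several edges can state the same dependency. Schulte, Khosravi and Man [1] addressed this with the *main functor form*: one node is chosen for each predicate, and the remaining, auxiliary nodes may not have parents. They showed that a stratified net can be put in this form without changing its ground graph.

The learning method of [1] does not score the ground graph. It uses a pseudo-likelihood defined by one random grounding [3]. This raises a question that the normal form theorem leaves open: *which edges are redundant for the pseudo-likelihood, and can a normal form remove them all?* The question has two readings.

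(1) An edge may fail to raise the score on any database. More generally, two nets may have equal scores on all databases. We characterize when this happens. It turns out that the main functor form is canonical for nonrecursive clauses, once a stratification is fixed and useless parents are dropped. Recursive clauses have an additional ambiguity, which we determine exactly.

(2) An edge may raise the score only on databases for which the net is not optimal anyway. Consider the net

$$Smokes(Y)\rightarrow Cancer(Y),\qquad Smokes(X),\qquad Cancer(X),$$

with main nodes $Smokes(X)$ and $Cancer(Y)$. Whatever its edge gains, the missing edge $Cancer(X)\rightarrow Smokes(X)$ would gain too. So whenever the net is optimal, its edge is worthless. In this example the redundancy is easy to see. We prove that in general no algorithm can detect it, even in stratified nets that are already in main functor form.

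Neither kind of redundancy occurs in propositional Bayes nets, where every graph has a distribution that needs all of its edges [8].

*Paper Organization.* After related work and notation, Section 4 characterizes score equivalence. Section 5 states the undecidability theorem and gives the construction behind it. Section 6 concludes, and Section 7 contains the proofs.

*Contributions.*

1. A characterization of score equivalence for Parametrized Bayes nets, its exact complexity, and a uniqueness theorem for the main functor form under a fixed stratification.
2. A proof that redundancy in optimal nets is undecidable over a fixed Boolean vocabulary of arity at most seven. The proof has a one-bit gap and tolerates approximate optimality.
3. As consequences, the undecidability of model equivalence and of learnability for stratified nets in main functor form.

## 2 Related Work

*Relational Scores.* The pseudo-likelihood is due to Schulte [3], and its class-level semantics is developed in [4]. Schulte and Gholami [5] construct locally consistent model comparisons, which detect redundant edges as data from a given source accumulate. Our question is about the structure alone and quantifies over databases.

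*Equivalence of Structures.* Propositional nets are Markov equivalent when they have the same adjacencies and v-structures [6], and they then have equal maximum likelihood [7]. The invariant in Theorem 1 adapts the characteristic imset of Studený, Hemmecke and Lindner [9]. Lee and Honavar [10] characterize Markov equivalence for relational causal models, whose semantics is based on ground graphs. Lauritzen, Rinaldo and Sadeghi [11] and Sadeghi [12] classify the graphs to which an exchangeable random network can be faithful.

*Undecidability.* Implication between conditional independence statements is undecidable [13, 14]. The closest result to our Theorem 3 is Li's theorem that the independencies implied by *two* Bayes net structures are undecidable [15]. Chen [16] recently proved undecidability for unconditional information inequalities. These results need variables with unbounded ranges; with fixed ranges, independence implication is decidable [17]. We use a *single* graph whose nodes are all Boolean and observed, and in which each predicate has at most one node with parents. Inequalities between subgraph densities are also undecidable [18, 16], but there the input prescribes a numerical comparison of frequencies. A net structure only asserts independencies, and does not even distinguish true from false.

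*Borrowed Ideas.* Lemma 1 adapts the argument of Erdős, Lovász and Spencer [20] for the independence of connected subgraph densities. Li [19] reduced periodic tiling to an independence problem, and represented a truth value by whether a random bit is revealed. We use both ideas. Chains of cancelling masks are standard in cryptography [21]. Parts of geometrically decreasing size appear in constructions of finitely forcible graph limits [22].

## 3 Background and Notation

### 3.1 Bayes Nets for Relational Data

A **functor** has at least one argument and a finite range with at least two values. A **predicate** is a functor with exactly two values. Variables and argument places are typed, and different types have disjoint populations. A **node** is a term $f(X_1,\dots,X_k)$. As in the proofs of [1], *nodes contain neither constants nor repeated variables*. A **database** $\mathcal D$ gives a finite nonempty population for each type and a value for each ground term.

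A **net** $B$ is a directed acyclic graph on a finite set of nodes. The **family** of $v$ consists of $v$ and its parents $\mathrm{pa}(v)$. An edge is **recursive** if its ends have the same functor. A net is in **main functor form** if each of its functors has a designated main node and all other nodes, called **auxiliary**, have no parents.

A net is **stratified** if its functors can be assigned integer levels that strictly increase along every nonrecursive edge. This is the condition used in the proof of the normal form theorem in [1]. It implies the weak inequality in Definition 1 there.

A **pattern** is a finite set of nodes. Two patterns are **isomorphic**, $S\cong S'$, if a bijective renaming of variables takes one to the other. A nonempty pattern is **connected** if it cannot be divided into two nonempty parts with no common variable. Every pattern splits uniquely into connected **components**. Connectedness refers to shared variables, not to edges of a net. We write $S+S'$ for the union of copies of $S$ and $S'$ that have no common variable.

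### 3.2 The Pseudo-Likelihood Score

Assign to each variable an independent, uniformly chosen member of its population. The nodes become random variables with a joint distribution $P_{\mathcal D}$, which has two properties.

- **(F1)** A bijective renaming of variables preserves the joint distribution of a pattern.
- **(F2)** Patterns with no common variable are independent.

Write $H_{\mathcal D}$ and $I_{\mathcal D}$ for entropy and mutual information under $P_{\mathcal D}$, in bits. The pseudo log-likelihood is the expected log-probability that a net with given parameters assigns to a random grounding. The conditional frequencies maximize it [3], and we call its maximum the **score**:

$$L(B,\mathcal D)=-\sum_{v\in B}H_{\mathcal D}\bigl(v\mid \mathrm{pa}(v)\bigr).\tag{1}$$

The **value** of an edge $e=(u\rightarrow v)$ is the loss from deleting it:

$$L(B,\mathcal D)-L(B-e,\mathcal D)=I_{\mathcal D}\bigl(u;v\mid \mathrm{pa}(v)\setminus\{u\}\bigr).$$

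The net $B$ **fits** $\mathcal D$ if the distribution of its nodes factorizes according to $B$. This happens exactly when the score reaches its upper bound, which is minus the joint entropy of the nodes.

## 4 Score Equivalence and the Main Functor Form

**Definition 1** Nets $B$ and $B'$ are **score equivalent** if $L(B,\mathcal D)=L(B',\mathcal D)$ for every database $\mathcal D$. An edge is **inert** if its value is zero on every database.

A pattern is **headed by** $v$ if it is connected and consists of $v$ and some of its parents. For a connected pattern $C$, let $c_B(C)$ count the headed patterns of $B$ that are isomorphic to $C$. Let $\mathrm{fam}(B)$ be the sum, in the sense of $+$, of all families of $B$. Let $\mathrm{par}(B)$ be the sum of all its parent sets.

**Theorem 1** *For any nets $B$ and $B'$, the following are equivalent.*

1. *$B$ and $B'$ are score equivalent.*
2. *$c_B(C)=c_{B'}(C)$ for every connected pattern $C$.*
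3. *$\mathrm{fam}(B)+\mathrm{par}(B')\cong\mathrm{fam}(B')+\mathrm{par}(B)$.*

*In particular, an edge $u\rightarrow v$ is inert if and only if $u$ and $v$ lie in different components of the family of $v$.*

The proof shows that (F1) and (F2) account for every linear identity among pattern entropies.

*Example.* Let $B$ consist of two clauses on separate variables,

$$Smokes(Y)\leftarrow Smokes(X),Friend(X,Y),$$
$$Smokes(Y')\leftarrow Smokes(X'),Colleague(X',Y').$$

This net is stratified, yet no net $B'$ in main functor form is score equivalent to it. Such a $B'$ would have a headed copy of $\{Smokes(X),Smokes(Y),Friend(X,Y)\}$. Its head cannot be the $Friend$ node, because $c_B$ vanishes on $\{Smokes(X),Friend(X,Y)\}$. So its head is the main $Smokes$ node, and the same holds for $Colleague$. That node then heads a pattern containing both relationships, and $B$ has no such headed pattern.

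When a stratified main functor form with a given score does exist, we can say how far it is unique. Let $v_f$ be the main node for $f$, and let $C_f$ be the component of its family that contains it. Thus $C_f$ is the clause for $f$ with its inert edges removed.

**Theorem 2** *Let $B$ and $B'$ be nets in main functor form on the same nodes, stratified by the same level mapping. They are score equivalent if and only if, for every functor $f$,*

$$C_f\cong C'_f\qquad\text{and}\qquad C_f\setminus\{v_f\}\cong C'_f\setminus\{v'_f\}.$$

If $f$ occurs only once in $C_f$, the first isomorphism takes $v_f$ to $v'_f$, so the clauses differ only in the names of their variables. For a recursive clause, the two isomorphisms can be unrelated.

*Example.* Take the nodes $Friend(W,X)$, $Friend(X,Y)$, $Friend(Y,Z)$. In $B$ the first is the child of the other two, and in $B'$ the last is. No renaming relates these nets, and their v-structures differ. They are nevertheless score equivalent, since both parent sets are paths of length two. The phenomenon is the analogue of pseudo-similar vertices in graphs [23].

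**Proposition 1** *Score equivalence is equivalent to graph isomorphism under polynomial-time many-one reductions. Hardness holds for stratified nets in main functor form with one unary and one binary predicate.*

## 5 Redundancy in Optimal Nets

Let $B$ be in main functor form. Its **rivals** are the nets on the same nodes in which only main nodes of $B$ have parents. This is the restriction that the main functor constraint of [1] places on a learner; rivals need not be stratified. We call $B$ **optimal** for $\mathcal D$ if no rival has a higher score. The **slack** of $B$ on $\mathcal D$ is the largest increase in score achieved by a rival that contains all edges of $B$. A net that fits $\mathcal D$ is optimal, and an optimal net has slack zero.

Redundancy could be defined using exact fit, optimality, or approximate optimality. The following two extreme cases let us treat these choices together.

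**Definition 2** An edge $e$ of $B$ is **essential** if it has value one bit on some database that $B$ fits. It is **dispensable** if for every $\varepsilon>0$ there is a $\delta>0$ such that $e$ has value below $\varepsilon$ on every database on which $B$ has slack below $\delta$.

**Theorem 3** *There is a vocabulary of 19 predicates of arity at most seven over one population, a stratified net $B_0$ in main functor form with 59 edges, exactly one of them recursive, and an edge $e$ of $B_0$ with the following property. Consider the nets obtained by adding isolated auxiliary nodes to $B_0$. No decidable set contains all those in which $e$ is essential and none of those in which $e$ is dispensable.*

Call a net in main functor form **learnable** if there is a database for which it is optimal and all its edges have positive value. These are the possible outputs of an ideal learner that maximizes the score and discards edges of value zero.

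**Corollary 1** *For stratified nets $B$ in main functor form over this vocabulary, the following problems are undecidable.*

1. *Given $B$ and an edge $e$, do $B$ and $B-e$ fit the same databases?*
2. *Given $B$ and $e$, does $e$ have value zero whenever $B$ is optimal?*
3. *Is $B$ learnable?*

*Moreover, when the answer to the first problem is no, the size of the smallest database that shows this has no computable bound.*

### 5.1 The Core Net

All predicates take values $\pm1$. Eight of them, $f_1,\dots,f_8$, describe a colored grid:

- unary predicates $Top$, $Start$ and $Black$;
- binary predicates $Same$, $Right$ and $Up$;
- four-place predicates $Q_{Right}$ and $Q_{Up}$.

Each $f_i$ has a companion $a_i$ with three more arguments. There are also unary predicates $r,g$ and a binary predicate $\ell$.

Take distinct variables $X,U_0,\dots,U_8,W_1,\dots,W_8$ and disjoint tuples $\mathbf X_1,\dots,\mathbf X_8$ of further variables. Let $Z_i$ denote the triple of nodes

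$$Z_i=\bigl(a_i(\mathbf X_i,W_i,U_{i-1},U_i),\ f_i(\mathbf X_i),\ r(W_i)\bigr).$$

The net $B_0$ has the clauses

$$
\begin{aligned}
a_i(\mathbf X_i,W_i,U_{i-1},U_i)&\leftarrow f_i(\mathbf X_i),\ r(W_i),\ r(U_{i-1}),\ r(U_i)\qquad(1\le i\le 8),\\
\ell(X,U_8)&\leftarrow \ell(X,U_0),\ Z_1,\dots,Z_8,\\
g(X)&\leftarrow \ell(X,U_0),\ r(U_0).
\end{aligned}
$$

Its main nodes are the ten children, the nodes $f_i(\mathbf X_i)$, and $r(U_0)$. It has $32+25+2=59$ edges. It is stratified by placing $r$ and the $f_i$ at level 0, the $a_i$ at level 1, $\ell$ at level 2 and $g$ at level 3. The distinguished edge is

$$e=\bigl(r(U_0)\rightarrow g(X)\bigr).$$

### 5.2 Auxiliary Nodes as Tests

We use the theorem of Gurevich and Koryakov [24, 25]: *no decidable set contains every finite set of Wang tiles that tiles the plane periodically and none that fails to tile the plane.* Periodic means periodic in both coordinate directions.

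*From tiles to two colors.* Given a set $\mathcal T$ of $q$ tiles, represent tile $t\in\{1,\dots,q\}$ by the horizontal word $110^t10^{q+1-t}$. Impose three rules on binary arrays:

- Every horizontal window of length $q+5$ contains $11$.
- Every horizontal $11$ begins two consecutive code words whose tiles match.
- Directly above each code word is a code word whose tile matches it.

These rules amount to forbidding a computable set $\Phi$ of $k\times k$ blocks, with $k=2q+8$. A periodic tiling gives a periodic coloring that avoids $\Phi$. A coloring of a quadrant that avoids $\Phi$ gives a tiling of a quadrant, and hence, by compactness, of the plane.

*Axioms.* The following are universally quantified, with $N\in\{Right,Up\}$.

- **(A0)** $Top(x)$.
- **(A1)** $Start(x)\wedge Start(y)\Rightarrow Same(x,y)$.
- **(A2)** $N(u,x)\wedge N(u,y)\Rightarrow Same(x,y)$.
- **(A3)** $N(x,y)\Rightarrow\neg Start(y)$.
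- **(A4)** $Same(x,y)\wedge Same(x,z)\Rightarrow\bigl(Q_N(x,t,y,z)\Leftrightarrow Start(t)\bigr)$.
- **(A5)** $Start(t)\wedge\neg Start(t')\wedge\neg Q_N(x,t,y,z)\wedge Q_N(x,t',y,z)\Rightarrow N(x,y)$.
- **(A6)** $\neg Start(x)\wedge Right(x,y)\wedge Up(x,z)\wedge Up(y,w)\Rightarrow Right(z,w)$.
- **(A7)** No $k\times k$ array of individuals outside $Start$, with all horizontal neighbors linked by $Right$ and all vertical neighbors by $Up$, has its $Black$ pattern in $\Phi$.

Together they forbid finitely many conjunctions of literals. No literal has a repeated variable.

*Chains.* A **probe** is a triple $(f_i,\mathbf Y,W)$, where $f_i(\mathbf Y)$ is a node and $W$ is a variable outside $\mathbf Y$. Different probes may share variables. The **chain** of a list of probes $(f_{i_j},\mathbf Y_j,W'_j)$, $1\le j\le m$, is the pattern

$$\{a_{i_j}(\mathbf Y_j,W'_j,V_{j-1},V_j):1\le j\le m\}\cup\{r(V_m)\},$$

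where $V_0=U_0$ and $V_1,\dots,V_m$ are new variables.

The net $B_{\mathcal T}$ consists of $B_0$ and the following groups of isolated auxiliary nodes. Each group uses its own new variables, apart from $U_0$ and the two shared variables in (T2).

- **(T1)** For each $i$, two groups: $\{a_i(\mathbf Y,W,U_0,U),f_i(\mathbf Y),r(W)\}$ and $\{a_i(\mathbf Y,W,U,U_0),f_i(\mathbf Y),r(W)\}$.
- **(T2)** For each $N$, one $Q_N$ node whose first two arguments are those of the main $Q_N$ node.
- **(T3)** For each forbidden conjunction, one chain. A literal on $f_i(\mathbf Y)$ contributes the probes $(f_i,\mathbf Y,W)$ and $(f_i,\mathbf Y,W')$. If the literal is positive, it also contributes $(Top,T,W)$ and $(Top,T,W')$. The variables $T,W,W'$ are new for each literal.
- **(T4)** One chain with a probe $(Start,A,A')$ for each of the twelve arcs $A\rightarrow A'$ given by
$$Y_j\rightarrow Y_{j+1},\qquad Y'_j\rightarrow Y'_{j+1},\qquad Y_j\rightarrow Y'_j,\qquad Y'_j\rightarrow Y_j\qquad(j\in\mathbb Z/3).$$

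**Proposition 2** *If $\mathcal T$ tiles the plane periodically, then $e$ is essential in $B_{\mathcal T}$. If $\mathcal T$ does not tile the plane, then $e$ is dispensable in $B_{\mathcal T}$.*

### 5.3 Discussion

The mechanism is as follows. Suppose the slack is zero and $e$ has positive value. By symmetry, the pairs $(\ell(X,U_0),r(U_0))$ and $(\ell(X,U_8),r(U_8))$ predict $g(X)$ equally well. Hence no information can be lost in passing from one to the other through the recursive clause. Together with (T1), this forces each $a_i$ to be an exact masked encoding of a relation. The absence of edges into $r(U_0)$ then makes the encoded relations satisfy the axioms. Test (T4) provides a first grid cell, and (T2) forces every cell to have successors.

The result does not depend on allowing isolated nodes. One can add a twentieth predicate and make its only node a child of all the isolated nodes. This predicate can be constant in the periodic case, and all the independencies used in the other case remain in force.

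For any given database, edge values are of course computable. Theorem 3 limits what can be done before the data are seen. No computable restriction of the search space can retain exactly the learnable nets.

## 6 Conclusion and Future Work

For the pseudo-likelihood, the two readings of redundancy have very different answers. Inert edges are found by a connectivity test, and score equivalence by one isomorphism test. Edges that are worthless whenever the net is optimal cannot be recognized by any algorithm, even in stratified main functor form.

Our construction uses predicates of arity up to seven. We leave open whether Theorem 3 holds with only unary and binary predicates. We also leave open the complexity of deciding whether one net scores at least as well as another on the same Boolean nodes for every database.

## 7 Proofs

### 7.1 Score Equivalence

**Lemma 1** *If $S_1,\dots,S_m$ are pairwise nonisomorphic connected patterns, the functions $\mathcal D\mapsto H_{\mathcal D}(S_j)$ are linearly independent over $\mathbb R$.*

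*Proof.* Suppose $\sum_j\alpha_jH_{\mathcal D}(S_j)=0$ for all $\mathcal D$. We may assume that every $\alpha_j\ne0$ and that $S_1$ has the most nodes. Let $C_1=S_1,C_2,\dots,C_d$ represent the isomorphism types of the connected subpatterns of the $S_j$. Identify two values of each functor with $\pm1$.

A *block model* consists of a finite probability space $\Omega$ and a function $u_f:\Omega^k\to[-1,1]$ for each $k$-place functor $f$. Give the variables independent labels $\omega_X\in\Omega$, and put

$$t(S)=\mathbb E\prod_{f(X_1,\dots,X_k)\in S}u_f(\omega_{X_1},\dots,\omega_{X_k}).$$

This quantity is multiplicative over components.

Form a random database with $n$ individuals in each population. Label the individuals independently from $\Omega$, and then draw the ground values independently from $\{\pm1\}$ with means given by the $u_f$. In all but a fraction $O(1/n)$ of pairs of groundings of $S$, all individuals are distinct. By Chebyshev's inequality, the frequency of an assignment $\sigma\in\{\pm1\}^S$ therefore converges in probability to

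$$p_S(\sigma)=2^{-|S|}\sum_{A\subseteq S}t(A)\prod_{v\in A}\sigma_v.\tag{2}$$

By continuity, $\sum_j\alpha_jH(p_{S_j})=0$ for every block model. These distributions depend only on the vector $\mathbf t=(t(C_1),\dots,t(C_d))$.

*The attainable vectors $\mathbf t$ span $\mathbb R^d$.* Otherwise there is a nontrivial identity $\sum_j\beta_jt(C_j)=0$. Among the patterns with $\beta_j\ne0$, choose $C$ with the most variables. Let $\Omega$ be its set of variables, with uniform weights. The identity is then a polynomial identity in the entries of the $u_f$. The monomial $\prod_{f(\mathbf X)\in C}u_f(\mathbf X)$ occurs in $t(C)$. If it occurs in $t(C_j)$, some map of variables carries the nodes of $C_j$ bijectively onto those of $C$. This map is onto $\Omega$. If $\beta_j\ne0$, it is bijective by the choice of $C$, so $C_j=C$. Thus the monomial cannot cancel, a contradiction.

*The attainable vectors contain an open set.* Choose $d$ block models with linearly independent vectors $\mathbf t^{(i)}$. Take their disjoint union with total weights $\mu_1,\dots,\mu_d$, and add one point carrying the remaining weight. Set $u_f=0$ on every tuple that does not lie within one of the $d$ models. If $C_j$ has $n_j$ variables, connectedness gives

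$$t(C_j)=\sum_i\mu_i^{\,n_j}\,t^{(i)}(C_j).$$

At $\mu_1=\dots=\mu_d=1/(d+1)$, the Jacobian is the invertible matrix $(t^{(i)}(C_j))_{j,i}$ with its rows multiplied by positive numbers. The inverse function theorem gives the open set.

Within this set, vary $t(C_1)$ and hold the other coordinates fixed. For $j>1$, the pattern $S_j$ contains no copy of $S_1$, so $p_{S_j}$ is constant. By (2), $p_{S_1}$ moves along a nontrivial line segment. Entropy is strictly concave, so $H(p_{S_1})$ is not constant. This contradicts $\alpha_1\ne0$. ∎

By (F2), entropy is additive over components. Lemma 1 therefore has the following consequence:

$$H_{\mathcal D}(S)=H_{\mathcal D}(S')\ \text{ for all }\mathcal D\quad\Longleftrightarrow\quad S\cong S'.\tag{3}$$

*Proof of Theorem 1.* We omit $\mathcal D$ from the notation. By (1), (F1) and (F2),

$$L(B)-L(B')=H\bigl(\mathrm{fam}(B')+\mathrm{par}(B)\bigr)-H\bigl(\mathrm{fam}(B)+\mathrm{par}(B')\bigr).$$

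So conditions 1 and 3 are equivalent by (3).

Define $J(S)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}H(A)$. Möbius inversion gives $H(S)=\sum_{A\subseteq S}J(A)$. By (F2), $J$ vanishes on patterns that are not connected. Hence

$$H(v\mid\mathrm{pa}(v))=\sum_{S\text{ headed by }v}J(S),\qquad L(B)=-\sum_C c_B(C)J(C),\tag{4}$$

where $C$ ranges over the isomorphism types of connected patterns. Each $J(C)$ equals $H(C)$ plus a combination of entropies of connected patterns with fewer nodes. By Lemma 1 the $J(C)$ are linearly independent, so conditions 1 and 2 are equivalent.

Finally, deleting $u\rightarrow v$ removes exactly the patterns headed by $v$ that contain $u$. Such a pattern exists if and only if $u$ and $v$ are in the same component of the family. ∎

*Proof of Theorem 2.* By (1) and (F2),

$$L(B)=-\sum_{v\in B}H(v)+\sum_f\bigl[H(v_f)+H(C_f\setminus\{v_f\})-H(C_f)\bigr].$$

With (F1), this shows that the two isomorphisms are sufficient.

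Conversely, suppose $c_B=c_{B'}$. A headed pattern with at least two nodes is headed by a main node $v_f$, and $f$ is its unique functor of highest level. Its isomorphism type therefore determines $f$. It follows that $v_f$ and $v'_f$ head the same types of patterns, with the same multiplicities. The largest of these patterns are $C_f$ and $C'_f$, so $C_f\cong C'_f$. By (4),

$$H(C_f)-H(C_f\setminus\{v_f\})=H(C'_f)-H(C'_f\setminus\{v'_f\})$$

on every database. The second isomorphism now follows from (3). ∎

*Proof of Proposition 1.* Condition 3 of Theorem 1 is an isomorphism test for relational structures of polynomial size, and such tests reduce to graph isomorphism [26].

For hardness, let $\Gamma,\Gamma'$ be nonempty simple graphs with disjoint vertex sets. Let $S_\Gamma$ contain $Friend(Y,X_u)$ for every vertex $u$ of $\Gamma$, and $Friend(X_u,X_w)$ for every ordered pair of adjacent vertices. Define $S_{\Gamma'}$ likewise. On the nodes $S_\Gamma\cup S_{\Gamma'}\cup\{Smokes(Y)\}$, give $Smokes(Y)$ the parents $S_\Gamma$ in $B$ and $S_{\Gamma'}$ in $B'$, and add no other edges. An isomorphism between the two families must fix $Y$. By Theorem 2, the nets are score equivalent if and only if the graphs are isomorphic. ∎

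### 7.2 What the Core Net Forces

Fix the vocabulary of Section 5 and a countably infinite supply of variables. A **frequency law** is a joint distribution of all nodes that satisfies (F1) and (F2). Each $P_{\mathcal D}$ is one. By a diagonal argument and the Kolmogorov extension theorem, every sequence of frequency laws has a subsequence whose finite marginals converge to those of a frequency law.

Call a frequency law **active** if $I(r(U_0);g(X)\mid\ell(X,U_0))>0$ and every main node of $B_{\mathcal T}$ satisfies the local Markov condition. That is, the main node is independent of its other nondescendants given its parents.

Call a frequency law **encoded** if $r$ is unbiased and there are functions $\varphi_i:\{\pm1\}^2\to\{\pm1\}$ such that, almost surely,

$$a_i(\mathbf Y,W,U,U')=r(U)\,r(U')\,\varphi_i\bigl(f_i(\mathbf Y),r(W)\bigr).\tag{5}$$

**Lemma 2** *Every active law is encoded.*

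*Proof.* Write $\rho_j=r(U_j)$, $\lambda_j=\ell(X,U_j)$ and $Z=(Z_1,\dots,Z_8)$. The Markov condition at $\rho_0$ makes $\rho_0$ independent of $\lambda_0$. No other two sources of $B_0$ share a variable, so all its sources are mutually independent. With the Markov conditions at the ten children, this shows that the nodes of $B_0$ factorize according to $B_0$.

*Step 1: $\lambda_0\rho_0=\lambda_8\rho_8$.* On the support of $(\lambda_0,\rho_0)$, which is a product set, define

$$h(b,s)=P\bigl(g(X)=1\mid\lambda_0=b,\ \rho_0=s\bigr).$$

By (F1), and then by the Markov condition at $g(X)$,

$$h(\lambda_8,\rho_8)=P\bigl(g(X)=1\mid\lambda_8,\rho_8\bigr)=\mathbb E\bigl[h(\lambda_0,\rho_0)\mid\lambda_8,\rho_8\bigr].$$

The variables $h(\lambda_0,\rho_0)$ and $h(\lambda_8,\rho_8)$ have equal second moments, and the second is a conditional expectation of the first. They are therefore equal almost surely.

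Since the law is active, $r$ is nonconstant and the functions $h(\cdot,1)$ and $h(\cdot,-1)$ differ. In particular $h$ takes at least two values. By (F2), $h(\lambda_0,\rho_0)$ is independent of $\rho_8$. Conditioning on $\rho_8=s$ thus shows that $h(\cdot,s)$ takes every value of $h$. So $h(\cdot,1)$ and $h(\cdot,-1)$ are the two different bijections from $\{\pm1\}$ onto one two-element set. Hence $h(b,s)$ is an injective function of $bs$, and the claim follows.

*Step 2: $\rho_0\rho_8$ is a function of $Z$.* Given its parents $(\lambda_0,Z)$, the node $\lambda_8$ is independent of $\rho_0\rho_8$. But $\lambda_8=\lambda_0\rho_0\rho_8$. So $\rho_0\rho_8$ is conditionally independent of itself, which makes it a function of $(\lambda_0,Z)$. By the factorization, $\lambda_0$ is independent of $(\rho_0,\rho_8,Z)$, so $Z$ alone suffices.

*Step 3: $\rho_{i-1}\rho_i$ is a function of $Z_i$.* Let $\pi$ be the distribution of $r$. The node $\rho_0$ is independent of each group (T1). By (F1), $\rho_{i-1}$ and $\rho_i$ are therefore each independent of $Z_i$. For $z$ in the support of $Z_i$, the transition matrix

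$$K_i^z(s,s')=P(\rho_i=s'\mid\rho_{i-1}=s,\ Z_i=z)$$

thus preserves $\pi$. Bayes' rule gives

$$P(Z_i=z\mid\rho_{i-1}=s,\ \rho_i=s')=P(Z_i=z)\,K_i^z(s,s')/\pi(s').$$

Substituting this in the factorization, we obtain

$$P\bigl(Z=(z_i),\ (\rho_j)=(s_j)\bigr)=\prod_{i=1}^8P(Z_i=z_i)\cdot\pi(s_0)\prod_{i=1}^8K_i^{z_i}(s_{i-1},s_i).$$

So the $Z_i$ are independent, and given $Z$ the $\rho_j$ form a two-state Markov chain with all marginals $\pi$.

Let $\kappa_i(z)$ be the correlation of $\rho_{i-1}$ and $\rho_i$ given $Z_i=z$. Correlations multiply along a two-state chain, because the mean-zero functions on two points form a one-dimensional space. The correlation of $\rho_0$ and $\rho_8$ given $Z$ is therefore $\prod_i\kappa_i(Z_i)$. By Step 2 it is $\pm1$. Every factor is then $\pm1$, which means that $\rho_{i-1}\rho_i=\kappa_i(Z_i)$.

*Step 4: the encoding.* The product $\rho_{i-1}\rho_i$ is nonconstant and independent of $(f_i(\mathbf X_i),r(W_i))$. For each possible value of that pair, $\kappa_i$ must therefore take both signs as the $a_i$ coordinate varies. So $\kappa_i$ equals that coordinate times a sign $\varphi_i$ that depends only on the pair. This gives (5) for the main node, and (F1) gives it for all nodes. At values that have probability zero, define $\varphi_i$ arbitrarily.

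Finally, choose $z$ with $\kappa_i(z)=-1$. Given $Z_i=z$ we have $\rho_i=-\rho_{i-1}$, and both have distribution $\pi$. Hence $\pi$ is uniform. ∎

In an encoded law, define the **decoded** predicate $\hat f_i(\mathbf Y)$ to be 1 (true) if the function $\varphi_i(f_i(\mathbf Y),\cdot)$ is nonconstant, and 0 (false) otherwise. It is a function of $f_i(\mathbf Y)$. With $\sigma_i(\mathbf Y)=\varphi_i(f_i(\mathbf Y),1)$, we have

$$\varphi_i\bigl(f_i(\mathbf Y),r(W)\bigr)=\sigma_i(\mathbf Y)\,r(W)^{\hat f_i(\mathbf Y)}.\tag{6}$$

For a chain, let $\Pi$ be the product of the quantities (6) over its probes.

**Lemma 3** *In an encoded law, the following hold.*

1. *If $r(U_0)$ is independent of a chain, then $\mathbb E\,\Pi=0$.*
2. *If the law comes from a database and $\mathbb E\,\Pi=0$, then, given the individual assigned to $U_0$, the nodes of the chain are independent and unbiased.*
3. *For a chain (T3), $\mathbb E\,\Pi$ is the probability that the decoded predicates satisfy its conjunction, provided that decoded $Top$ holds almost surely or the conjunction has no positive literal.*

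*Proof.* By (5), the product of all nodes of a chain is $r(U_0)\Pi$. If $r(U_0)$ is independent of this product, then $\mathbb E\,\Pi=\mathbb E[r(U_0)]\cdot\mathbb E[r(U_0)\Pi]=0$. This proves part 1.

For part 2, it suffices to show that every nonempty product of chain nodes has conditional mean zero. The full product has conditional mean $r(U_0)\,\mathbb E\,\Pi=0$. Number the nodes $1,\dots,m+1$ in order. For $1\le j\le m$, the variable $V_j$ occurs only in nodes $j$ and $j+1$. A nonempty proper subset contains exactly one of these two nodes for some $j$. Its product has the factor $r(V_j)$, which is unbiased and independent of all other factors.

For part 3, the two probes of a negative literal multiply to $(r(W)r(W'))^{\hat f_i(\mathbf Y)}$. Averaging over $r(W)$ and $r(W')$ gives $1-\hat f_i(\mathbf Y)$. For a positive literal, the $Top$ probes supply one more factor $r(W)r(W')$, and the average is $\hat f_i(\mathbf Y)$. Each literal has its own $W,W'$, so by (F2) these averages multiply to the indicator of the conjunction. ∎

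### 7.3 Proof of Proposition 2

*If $e$ is not dispensable, then $\mathcal T$ tiles the plane.* In this case there are $\varepsilon>0$ and databases $\mathcal D_n$ on which the slack tends to zero while $e$ has value at least $\varepsilon$.

Let $v$ be a main node, and let $R$ be the set of its nondescendants that are not its parents. Adding all edges from $R$ to $v$ gives a rival and raises the score by $I_{\mathcal D_n}(v;R\mid\mathrm{pa}(v))$. This quantity therefore tends to zero. By continuity of entropy, a subsequential limit of the $P_{\mathcal D_n}$ is an active law. By Lemma 2 it is encoded.

Regard a sample from this law as an infinite structure whose elements are the variables. Its predicates are defined on tuples of distinct elements. For the rest of this half of the proof, the eight grid predicates mean their decoded versions.

The Markov condition at $r(U_0)$ and part 1 of Lemma 3 give $\mathbb E\,\Pi=0$ for every chain. Apply part 3 first to the conjunction $\neg Top(x)$ and then to the others. By (F1) and countability, almost surely the axioms hold for all assignments of distinct elements.

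Next, $Start$ is not almost surely constant. In (T4), every variable has two outgoing and two incoming arcs. If $Start$ were constant, (6) would make $\Pi$ a product of squares, contradicting $\mathbb E\,\Pi=0$. The values of $Start$ at different elements are independent and identically distributed. So almost surely both values occur infinitely often.

We now show that the following holds almost surely, for both $N$ and all distinct $x,t,t',y,z$.

> **(∗)** If $Q_N(x,t,y,z)\wedge\neg Q_N(x,t',y,z)$, then infinitely many disjoint pairs $(y',z')$ satisfy $\neg Q_N(x,t,y',z')\wedge Q_N(x,t',y',z')$.

Fix the five elements. Extend $(y_1,z_1)=(y,z)$ to an infinite sequence of disjoint pairs that avoid $x,t,t'$, and put

$$\xi_j=Q_N(x,t,y_j,z_j)-Q_N(x,t',y_j,z_j)\in\{-1,0,1\}.$$

The main $Q_N$ node is independent of the corresponding node (T2). By (F1), the values $Q_N(x,t,y_j,z_j)$, $j\ge1$, are pairwise independent. The same holds with $t'$, and all these values have the same mean. So the averages of the $\xi_j$ tend to zero in probability.

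The sequence $(\xi_j)$ is exchangeable by (F1). By de Finetti's theorem it is independent and identically distributed given a random distribution $\nu$. Since the averages tend to zero, $\nu(1)=\nu(-1)$ almost surely. On the event $\xi_1=1$ we almost surely have $\nu(1)>0$, so $-1$ occurs infinitely often. This proves (∗), since there are only countably many choices of elements.

Fix a sample with all these properties. Call $x$ *populated* if $Same(x,y)$ holds for at least two other elements $y$. By (A1), every element of $Start$ is populated.

Let $x$ be populated, with witnesses $y,z$. Choose further elements $t$ in $Start$ and $t'$ outside it. Axiom (A4) gives the premise of (∗). By (∗) and (A5), $x$ has infinitely many $N$-successors for each $N$. They are all populated by (A2), and lie outside $Start$ by (A3).

We can now choose distinct populated elements $x_{i,j}$ outside $Start$, for $i,j\ge0$, in order of $i+j$. Take $x_{i+1,0}$ to be a $Right$-successor of $x_{i,0}$, and $x_{i,j+1}$ to be an $Up$-successor of $x_{i,j}$. By (A6) and induction on $j$, $Right(x_{i,j},x_{i+1,j})$ holds for all $i,j$. By (A7), the coloring $Black(x_{i,j})$ avoids $\Phi$. Hence $\mathcal T$ tiles the plane.

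*If $\mathcal T$ tiles periodically, then $e$ is essential.* Take a coloring that avoids $\Phi$ and has period $n\ge2$ in both directions. We construct a database on $M=4^{2n}$ individuals.

Form disjoint *classes*: a start class of size $M/2$, and a cell $(i,j)$ of size $4^{-1-i-j}M$ for each $0\le i,j<n$. The cells have total size below $4M/9$, so there is room for them. The remaining individuals are *spare*.

For each class $C$ define a successor class $N(C)\ne C$. Both successors of the start class are the cell $(0,0)$. The successors of a cell are its right and upper neighbors modulo $n$. Then

$$|C|^2\le|N(C)|\,M.\tag{7}$$

For the start class this is an equality. For a cell it follows from $|C|\le M/4$ and $|N(C)|\ge|C|/4$.

Let $Top$ hold everywhere, and let $Start$ hold on the start class. Let $Black$ follow the coloring on the cells and be false elsewhere. Let $Same(x,y)$ mean that $x$ and $y$ belong to a common class. Let $N(x,y)$ mean that $x\in C$ and $y\in N(C)$ for some class $C$.

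To define $Q_N$ for $x\in C$, put $A=C\times C$. By (7) there is a set $A'$ of $|A|$ pairs whose first coordinates lie in $N(C)$. It is disjoint from $A$. Choose a set $F$ of $M^2/4-|A|$ pairs disjoint from both, and put

$$\{(y,z):Q_N(x,t,y,z)\}=\begin{cases}A\cup F&\text{if }Start(t),\\ A'\cup F&\text{otherwise.}\end{cases}$$

For spare $x$, use one fixed set of $M^2/4$ pairs for all $t$.

The axioms hold for all assignments, including those that repeat individuals. Axioms (A0)–(A3) are immediate. The premise of (A4) puts $(y,z)$ in $A$, and the premise of (A5) puts it in $A'$. In (A6) and (A7), all the individuals lie in cells, so these axioms hold because the cells form a correctly colored torus.

Finally, let $r(x)=-1$ on the start class and $r(x)=1$ elsewhere. Put $g=r$ and $\ell(x,u)=r(x)r(u)$. Define $a_i$ by (5), with $\varphi_i(\text{true},s)=s$ and $\varphi_i(\text{false},s)=1$. The law of this database is encoded, and each decoded predicate is the predicate itself.

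Every chain has $\mathbb E\,\Pi=0$. For (T3) this follows from the axioms and part 3 of Lemma 3. For (T4), let $b_j,b'_j$ be the independent fair bits $Start(Y_j),Start(Y'_j)$. The contributions of opposite arcs cancel, leaving

$$\Pi=(-1)^{b_0b_1+b_1b_2+b_2b_0}\,(-1)^{b'_0b'_1+b'_1b'_2+b'_2b'_0}.$$

Modulo 2, each exponent is the majority of three fair bits. The two factors are thus independent and unbiased.

It remains to check that $B_{\mathcal T}$ fits this database. Each of the ten children is a function of its parents. For the $a_i$ this is (5), and for the other two we have

$$\ell(X,U_8)=\ell(X,U_0)\prod_{i=1}^8a_i(\mathbf X_i,W_i,U_{i-1},U_i)\,\varphi_i\bigl(f_i(\mathbf X_i),r(W_i)\bigr),$$

$$g(X)=\ell(X,U_0)\,r(U_0).$$

So it suffices to show that the sources are mutually independent. Condition on the individual assigned to $U_0$. Divide the sources other than $r(U_0)$ into the groups (T1), the chains, the two pairs consisting of a main $Q_N$ node and its node (T2), and singletons. Different groups share no variable except $U_0$, so they are conditionally independent. Within each group, the conditional distribution is a product distribution that does not depend on $U_0$:

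- In (T1), the $a_i$ node has its own unbiased factor $r(U)$, and the other two nodes share no variable.
- For chains, this is part 2 of Lemma 3.
- For the $Q_N$ pairs, each node is true with probability $1/4$ given any values of the two shared variables.
- The only singleton that involves $U_0$ is $\ell(X,U_0)$, which is conditionally unbiased.

These sources are therefore mutually independent and jointly independent of $U_0$, and hence of $r(U_0)$. So $B_{\mathcal T}$ fits the database.

The node $g(X)$ is unbiased, independent of $\ell(X,U_0)$, and determined by its two parents. Thus $e$ has value one bit. ∎

### 7.4 Undecidability

*Proof of Theorem 3.* The net $B_{\mathcal T}$ is computable from $\mathcal T$. By Proposition 2, a decidable separating set of nets would separate the tile sets that tile periodically from those that do not tile. This contradicts the theorem of Gurevich and Koryakov. ∎

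*Proof of Corollary 1.* If $e$ is essential, the answers to problems 1 and 2 are no. If $e$ is dispensable, it has value zero whenever the slack is zero, so both answers are yes. Theorem 3 gives the undecidability of both problems.

For problem 3, consider the finitely many nets obtained from $B_{\mathcal T}$ by deleting any set of edges other than $e$, keeping the same main nodes.

Suppose $\mathcal T$ tiles periodically. On the database of Section 7.3, delete edges of value zero one at a time until none remains. The score is unchanged, so the resulting net is optimal and hence learnable. It contains $e$, because every subgraph of $B_{\mathcal T}-e$ has a lower score.

Suppose instead that $\mathcal T$ does not tile, and that one of these nets $B'$ is optimal for a database $\mathcal D$. Then $B_{\mathcal T}$ is also optimal for $\mathcal D$, so $I_{\mathcal D}(r(U_0);g(X)\mid\ell(X,U_0))=0$ by Proposition 2. The value of $e$ in $B'$ is either this quantity or $I_{\mathcal D}(r(U_0);g(X))$, which is zero by (F2). So none of the nets is learnable. A decision procedure for learnability would thus separate the two kinds of tile sets.

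Finally, whether a net fits a given database can be checked in exact rational arithmetic. A computable bound on the smallest witness would therefore decide problem 1. ∎
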